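# Coalition-Proof Multi-Agent Reinforcement Learning with Any Number of Networked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cooperative reinforcement learning by $N$ agents that receive private rewards and communicate over a random, time-varying network. Without structural assumptions on the interactions, scalable methods for this problem guarantee a stationary point, or a policy that no single agent can improve. We show that the agents can learn a policy that no *group of $k$ agents* can improve by more than $\varepsilon$, using a number of samples that does not depend on $N$. No agent observes the action of another, and every message is one scalar.

For finite ergodic models with $A$ actions per agent, the cost is $\widetilde O(A^k\varepsilon^{-2k-5})$. Even a centralized learner needs $\widetilde\Omega(A^k\varepsilon^{-k})$ samples when $k\ge2$. The independence of $N$ extends to arbitrary state spaces and partially observing policies. For smooth nonlinear policies, the agents find a point that is $\varepsilon$-optimal over a whole ball, of any prescribed radius, in the joint parameter space.

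## 1 Introduction

Zhang et al. (2018) introduced a model of multi-agent reinforcement learning (MARL) in which networked agents maximize the average of their private rewards without a central controller. Their aim was to reach a good joint policy when the number of agents is very large. They analyzed two actor-critic algorithms whose limits are equilibria of an approximate policy gradient flow.

Such a limit can be far from a local optimum in any useful sense. Two agents that would gain by changing their behavior together may each lose by changing alone. On the other hand, the global optimum is out of reach, since it can be hidden among $A^N$ joint actions. This raises the question of how much joint optimality a very large decentralized team can afford.

A natural intermediate goal is a policy that no $k$ agents can jointly improve. There are $\binom Nk$ coalitions, and merely *testing* a given deterministic policy can take that many samples, because a single hidden coalition may hold all the reward. We show that *finding* a coalition-proof policy is much cheaper than testing one.

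**Main Contribution.** We prove three upper bounds, all independent of $N$, together with lower bounds.

1. For finite state spaces, we give a fully decentralized algorithm that runs in polynomial time for each fixed $k$. Its output cannot be improved by more than $\varepsilon$ even by a controller that knows the model and takes over any $k$ agents at each step (Theorem 4.3).
2. For arbitrary state spaces, and any finite local policy classes with bounded likelihood ratios, the agents find a joint policy that is coalition-proof within these classes (Theorem 4.5).
3. For smooth parametrized policies, they find a point that is $\varepsilon$-optimal in a Euclidean ball of radius $r$. The ball includes deviations in which all $N$ agents move (Theorem 4.6).

Theorem 4.7 shows that the first bound has the right exponent of $A$ and, up to a constant factor, the right exponent of $1/\varepsilon$. It also shows that the other two bounds must be exponential in the mixing time and in $r^2$, respectively.

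**Related Work.** Finite-time analyses of networked actor-critic methods bound the norm of the policy gradient (Chen et al., 2022; Hairi et al., 2022). In Markov potential games, Song et al. (2022) learn a Nash equilibrium, which is the unilateral notion, with a sample bound proportional to $NA/\varepsilon^3$. Cen et al. (2022) and Alatur et al. (2024) reduce the dependence on $N$ when exact expected payoffs are available. Other scalable guarantees use local interactions (Qu et al., 2019), or a guidance signal together with gradient domination (Yang and Liu, 2026).

Recently, Zhang et al. (2026) identified two obstacles for decentralized gradient methods. Product policies create traps that only a joint move escapes, and partial observation creates stationary points that are not even Nash equilibria. Our algorithms use no gradients, and they overcome both obstacles up to the chosen coalition size. We know of no earlier bound independent of $N$ for $k\ge2$.

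The solution concept goes back to strong equilibria (Aumann, 1959) and $k$-optimality (Pearce and Tambe, 2007). Mutation followed by selection is classical (Rechenberg, 1973), as is payoff-based experimentation in games (Marden et al., 2009). Our analysis borrows several ideas:

- Trading noise for a mean-preserving random move underlies stochastic localization (Eldan, 2013) and polarizing random walks (Chattopadhyay et al., 2019).
- Writing a mechanism with bounded likelihood ratios in terms of randomized response comes from differential privacy (Vadhan and Wang, 2021).
- Our final rounding step resembles purification in large games (Azrieli and Shmaya, 2013), but it does not assume that individual influences are small. Its proof uses a PAC-Bayesian change of measure (Catoni, 2007).

**Notation.** We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants. Throughout, $\varepsilon,\delta\in(0,1/2]$.

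**Roadmap.** The model is defined in §2 and the algorithms in §3. We state the results in §4 and prove them in §5. Two lemmas are deferred to Appendix A, and the standard facts we use are stated in Appendix B.

## 2 Background

### 2.1 Networked Multi-Agent MDP

The state $s_t$ lies in a measurable space $\mathcal S$. Agent $i$ chooses $a_t^i$ from a finite set with at most $A$ elements. The pair $(s_t,a_t)$ determines the joint law of the next state and of the rewards $r_{t+1}^1,\dots,r_{t+1}^N\in[0,1]$. This law is unknown and may depend on the joint action in any way.

Let $\bar r_t=N^{-1}\sum_i r_t^i$, and let $\bar r(s,a)$ be its conditional mean. A product policy $\pi(s,a)=\prod_i\pi^i(s,a^i)$ has return
$$J(\pi)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\bar r_t .$$

Agent $i$ sees its own reward and the part of the state that its policy uses. In one communication round, it replaces a scalar $\mu^i$ by $\sum_j c(i,j)\mu^j$, where $c(i,j)=0$ unless $j=i$ or $j$ is a current neighbor of $i$. Learning takes place along one trajectory. A *sample* is one transition, and communication rounds are counted separately.

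### 2.2 Optimality against Joint Deviations

**Definition 2.1.** A *$k$-controller* for $\pi$ knows the model and the history up to $s_t$. At each time it selects at most $k$ agents and dictates their actions, after which the others draw theirs from $\pi$. The policy $\pi$ is *$(k,\varepsilon)$-optimal* if every $k$-controller satisfies
$$\limsup_{T\to\infty} \frac1T\,\mathbb E\sum_{t=1}^{T}\bar r_t\le J(\pi)+\varepsilon .$$

In particular, no fixed coalition of size $k$ gains more than $\varepsilon$, even with correlated and history-dependent behavior. The case $k=N$ is global optimality.

With function approximation, agent $i$ is restricted to policies $\pi^i_{x^i}$ with $x^i\in\mathcal X^i$. We write $J(x)$ for the return of $x=(x^1,\dots,x^N)$ and consider two cases:

- *Finite case:* $|\mathcal X^i|\le M$ with $M\ge2$, and $\mathcal B(x)$ consists of the points that differ from $x$ in at most $k$ coordinates.
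- *Euclidean case:* $\mathcal X^i=\mathbb R^{m_i}$ with $m_i\le m$, and $\mathcal B(x)=\{x+h:\|h\|\le r\}$ with $r\ge1$.

**Definition 2.2.** The point $x$ is *$\varepsilon$-locally optimal* if $J(x')\le J(x)+\varepsilon$ for all $x'\in\mathcal B(x)$.

## 3 Decentralized Search with Networked Agents

We first prove the statement that replaces the policy gradient theorem. In the finite case, let $q_t^i(x^i)$ keep $x^i$ with probability $e^{-t}$ and otherwise redraw it uniformly. In the Euclidean case, let $q_t^i(x^i)=\mathcal N(x^i,tI)$. Define
$$q_t(x)=\bigotimes_i q_t^i(x^i),\qquad K_tf(x)=\mathbb E_{X\sim q_t(x)}f(X).$$
Then $K_uK_t=K_{u+t}$, and the agents can sample $q_t(x)$ without communicating.

**Theorem 3.1.** *Let $f$ take values in an interval of length $b$. Let $0<u\le\min(t,1)$, $\gamma\in(0,1)$ and $x'\in\mathcal B(x)$. If $X\sim q_u(x)$, then*
$$\mathbb P\big(K_{t-u}f(X)\ge K_tf(x')-b\gamma\big)\ \ge\ \beta:=\begin{cases}\gamma\,(u/2M)^k&\text{in the finite case},\\ \gamma^2e^{-r^2/u}&\text{in the Euclidean case}.\end{cases}$$

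*Proof.* Call the event $\mathcal E$. If $X$ is drawn from $q_u(x')$ instead, then $K_{t-u}f(X)$ has mean exactly $K_tf(x')$. A variable with range $b$ is at least its mean minus $b\gamma$ with probability at least $\gamma$. Hence $q_u(x')(\mathcal E)\ge\gamma$.

In the finite case, $q_u^i(x^i)$ gives each value probability at least $u/2M$, so
$$q_u(x')\le(2M/u)^k\,q_u(x).\tag{3.1}$$
In the Euclidean case, the density of $q_u(x')$ relative to $q_u(x)$ has second moment $e^{\|x'-x\|^2/u}$, and the Cauchy–Schwarz inequality applies. $\square$

The agents do not know which coalition should move, so all of them mutate at a small rate. This changes on the order of $uN$ policies, which could ruin the return. Lowering the exploration noise from $t$ to $t-u$ cancels the effect of these bystanders exactly, in expectation. The useful coalition is never identified.

### 3.1 Algorithms

A *candidate* tells each agent how to draw a stationary local policy privately. Its *value* is the expected return of the resulting joint policy.

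**Critic step.** To evaluate a candidate, the agents repeat the following $R$ times.

1. They draw their policies and run them for $W$ steps. Agent $i$ sets $\mu^i$ to its own average reward over these steps.
2. They perform $G$ communication rounds on $\mu$.
3. Agent $i$ records the bit $\mathbb 1\{U\le\mu^i\}$, where $U$ is a fresh uniform variable on $[0,1]$ shared by all agents.

Each agent's estimate is the mean of its $R$ bits. The variables $U$ are the only shared randomness. They turn approximate consensus into exact agreement.

---
**Algorithm 1** Networked search over tabular policies

Agent $i$ chooses any action $x_s^i$ for each state $s$. Set $t_s=t_0$. The incumbent policy plays $q_{t_s}(x_s)$ in state $s$, with $\mathcal X^i$ taken to be the action set.

For at most $L$ stages:
- **Mutation:** for each $s$ and $j\in[n]$, draw $X_{s,j}\sim q_u(x_s)$. Candidate $(s,j)$ plays $q_{t_s-u}(X_{s,j})$ in state $s$ and follows the incumbent elsewhere.
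- **Critic step:** evaluate the incumbent and all candidates.
- **Actor step:** if the best estimate, say that of $(s,j)$, exceeds the incumbent's by at least $3\alpha$, set $x_s\leftarrow X_{s,j}$ and $t_s\leftarrow t_s-u$. Otherwise stop.

Output the incumbent.

---
**Algorithm 2** Networked search with function approximation

Start from $x=x_0$ and $t=t_0$. The incumbent draws its parameter from $q_t(x)$, so its value is $K_tJ(x)$.

For at most $L$ stages:
- **Mutation:** let $t'=\max(t-u,0)$. For $j\in[n]$, draw $X_j\sim q_u(x)$. Candidate $j$ draws its parameter from $q_{t'}(X_j)$.
- **Critic step:** evaluate the incumbent and all candidates.
- **Actor step:** if the best estimate, say that of $j$, exceeds the incumbent's by at least $3\alpha$, set $(x,t)\leftarrow(X_j,t')$. Otherwise stop.

Output one draw $\hat x\sim q_t(x)$.

---

Ties are broken by index. Candidates can be processed one at a time. An agent then stores only a few counters and its own part of the incumbent, the current candidate and the best candidate so far.

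The proofs specify $\alpha,\gamma,t_0,u$ and a bias bound $B$. With $\beta$ from Theorem 3.1, the remaining parameters are
$$L=\lfloor1/\alpha\rfloor+1,\qquad n=\lceil\beta^{-1}\log(4L/\delta)\rceil,\qquad W=\lceil2B/\alpha\rceil,$$
$$R=\Big\lceil\frac2{\alpha^2}\log\frac{8E}\delta\Big\rceil,\qquad G=\Big\lceil\frac1{1-\rho}\log\frac{64NE^2R^2}{\delta^2}\Big\rceil.\tag{3.2}$$
Here $\rho$ is the network parameter defined below, and $E$ bounds the number of evaluations. We take $E=L(n|\mathcal S|+1)$ for Algorithm 1 and $E=L(n+1)$ for Algorithm 2. At most $T=ERW$ samples and $ERG$ rounds are used. The number of agents appears only inside the logarithm in $G$.

## 4 Theoretical Results

All upper bounds use the following version of the network assumption of Zhang et al. (2018).

**Assumption 4.1.** The weight matrices $\mathsf C=[c(i,j)]$ of different rounds are independent of each other and of all other randomness. Each is nonnegative and satisfies
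$$\mathsf C\mathbb 1=\mathbb 1,\qquad \mathbb 1^\top\mathbb E\,\mathsf C=\mathbb 1^\top,\qquad \big\|\mathbb E[\mathsf C^\top(I-\mathbb 1\mathbb 1^\top/N)\mathsf C]\big\|\le\rho<1 .$$

### 4.1 Guarantee for Algorithm 1

**Assumption 4.2.** The space $\mathcal S$ is finite. For every stationary product policy and all $s,s'$, the first time $t\ge1$ with $s_t=s'$, starting from $s_0=s$, has mean at most $D$.

Stationary probabilities are then at least $1/D$, and so $|\mathcal S|\le D$.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, Algorithm 1 outputs a $(k,\varepsilon)$-optimal stationary product policy with probability at least $1-\delta$. For every $N$, it uses*
$$T\le\Big(\frac{CkAD^2}{\varepsilon^2}\Big)^{k}\,\frac{D^7}{\varepsilon^5}\,\log^2\frac{kAD}{\varepsilon\delta}$$
*samples.*

### 4.2 Guarantees for Algorithm 2

The state space is now arbitrary. It may, for example, record the past actions of every agent. Only the expected team reward has to mix.

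**Assumption 4.4.** There is $\tau\ge1$ such that $\big|\mathbb E_x[\bar r_{t+1}\mid s_0=s]-J(x)\big|\le e^{1-t/\tau}$ for all $x$, $s$ and $t\ge0$.

**Theorem 4.5.** *Consider the finite case under Assumptions 4.1 and 4.4. Suppose that $\pi^i_y(s,a)\le e^\Lambda\pi^i_{y'}(s,a)$ for all $i,y,y',s,a$. Started from a uniformly random $x_0$, Algorithm 2 outputs an $\varepsilon$-locally optimal point with probability at least $1-\delta$. For every $N$ and $\mathcal S$, it uses*
$$T\le\tau M^k\big(k\,\varepsilon^{-(1+\Lambda\tau)}\log(M/\delta)\big)^{Ck}$$
*samples.*

The ratio condition holds whenever every action has probability at least $e^{-\Lambda}$. The policies are otherwise arbitrary, and each may read only a local observation.

**Theorem 4.6.** *Consider the Euclidean case under Assumptions 4.1 and 4.4. Suppose that $\|\nabla_y\log\pi^i_y(s,a)\|\le1$ and $\|\nabla_y^2\log\pi^i_y(s,a)\|\le1$ for all $i,y,s,a$. From any $x_0$, Algorithm 2 outputs with probability at least $1-\delta$ a point $\hat x$ such that*
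$$J(\hat x)\ge\sup_{\|h\|\le r}J(\hat x+h)-\varepsilon\qquad\text{and}\qquad J(\hat x)\ge K_{t_0}J(x_0)-\varepsilon .$$
*For every $N$, $A$ and $\mathcal S$, it uses at most $\exp\big(\mathrm{poly}(\tau,r,m,1/\varepsilon,\log(1/\delta))\big)$ samples.*

Other bounds on the two derivatives reduce to these by rescaling. The theorem covers the Boltzmann policies of Zhang et al. (2018) and any smooth network with such bounds. The ball has dimension $\sum_i m_i$, and $J$ need not be concave on it.

### 4.3 Lower Bounds

**Theorem 4.7.** *Consider any learner, possibly centralized, that uses $T$ samples and succeeds with probability at least $1/2$ on every instance of the stated kind.*

*(a) Let $\varepsilon<1/8$, $n_0=\lfloor1/(32\varepsilon\log(1/\varepsilon))\rfloor$ and $k\le n_0\le N$. Finding a $(k,\varepsilon)$-optimal product policy in one-state models requires*
$$T\ge\tfrac12\tbinom{n_0}{k}(A-1)^k-1/\varepsilon .$$

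*(b) In the setting of Theorem 4.5, let $M=2$, $\Lambda=\log3$, $\varepsilon=1/8$ and $2\le N\le e^{\lfloor\tau\rfloor/8}/4$. Then $T\ge\binom Nk/(8N)-1$. For every $N\ge2$, the same bound holds for finding a deterministic $(k,1/8)$-optimal policy in one-state models.*

*(c) In the setting of Theorem 4.6, let $m=\tau=1$, $\varepsilon=1/4$ and $N\ge k_0:=\lfloor r^2/10\rfloor\ge64$. Then $T\ge\frac12e^{k_0/32}-2$.*

For fixed $k\ge2$ and $D$, Theorem 4.3 and part (a) show that the worst-case cost over all $N$ is $A^k\varepsilon^{-\Theta(k)}$, up to logarithms. Part (b) shows that for $k\ge2$ a bound free of $N$ in Theorem 4.5 must contain a factor $e^{\Omega(k\tau)}$. It also shows that the slight randomization in the output of Algorithm 1 is essential.

The scope of the results should be kept in mind. The return is normalized to $[0,1]$. If each agent can move it by only $O(1/N)$, then every policy is coalition-proof until $\varepsilon$ is of order $k/N$. The theorems say the most when unknown groups of agents have substantial influence. Also, $D$ and $\tau$ are properties of the model, and in particular families they may grow with $N$.

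## 5 Proofs of the Main Results

We analyze an *ideal run*, in which every agent records $Y=\mathbb 1\{U\le\langle\mu\rangle\}$. Here $\langle\mu\rangle$ is the network average after the $G$ rounds.

**Lemma 5.1.** *Suppose that $|\mathbb E\sum_{t=1}^W\bar r_t-WJ(\pi)|\le B$ for every policy $\pi$ that is run and every initial state. Outside an event of probability $\delta/2$:*

1. *the actual run equals the ideal run;*
2. *every adoption of a candidate increases the value by at least $\alpha$;*
3. *the algorithm stops through its stopping rule, and at that stage no candidate's value exceeds the incumbent's by more than $5\alpha$.*

*Proof.* The entries of $\mu$ stay in $[0,1]$. By Assumption 4.1, each round preserves $\mathbb E\langle\mu\rangle$ and multiplies $\mathbb E\|\mu-\langle\mu\rangle\mathbb 1\|^2$ by at most $\rho$. In one repetition, some agent's bit therefore differs from $Y$ with probability at most
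$$2\,\mathbb E\max_i|\mu^i-\langle\mu\rangle|\le2\sqrt N\rho^{G/2}\le\frac{\delta}{4ER}.$$
A union bound gives the first claim with probability $1-\delta/4$.

Given the past, the mean of $Y$ is within $B/W\le\alpha/2$ of the value being estimated. By the Azuma–Hoeffding inequality, an estimate errs by more than $\alpha$ with probability at most $2e^{-R\alpha^2/2}\le\delta/(4E)$. If no estimate does so, the threshold $3\alpha$ gives both comparisons of values. Finally, $L$ adoptions would increase the value by more than $1$, which is impossible. $\square$

We use Theorem 3.1 in the same way in all three proofs. At the start of each stage we fix one target $x'$, determined by the incumbent. By the choice of $n$, some candidate realizes the event of Theorem 3.1 for this target, except with probability $\delta/(4L)$. Thus, outside an event of probability $\delta/4$, *the target is hit at every stage*. No union bound over coalitions is taken.

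### 5.1 Proof of Theorem 4.3

For a product policy $\pi$, let $V_\pi$ be a relative value function, and define the advantage
$$\Delta_\pi(s,a)=\bar r(s,a)-J(\pi)+\mathbb E[V_\pi(s_{t+1})\mid s_t=s,a_t=a]-V_\pi(s).$$
For a distribution $q$ on joint actions, let $\Delta_\pi(s,q)$ be its average under $q$. The Poisson equation says that $\Delta_\pi(s,\pi(s))=0$.

The difference $V_\pi(s)-V_\pi(s')$ is the expected sum of $\bar r-J(\pi)$ until $s'$ is reached from $s$. It is therefore at most $D$. Hence Lemma 5.1 applies with $B=D$, and $\Delta_\pi(s,\cdot)$ has range at most $b=2D$. Averaging the definition of $\Delta_\pi$ under another product policy $\pi'$ and its stationary distribution $d_{\pi'}$ gives
$$J(\pi')-J(\pi)=\sum_s d_{\pi'}(s)\,\Delta_\pi(s,\pi'(s)).\tag{5.1}$$

Choose
$$\alpha=\frac\varepsilon{12D},\qquad\gamma=\frac\varepsilon{8D},\qquad t_0=\frac\varepsilon{8kD},\qquad u=\frac{t_0}L,\qquad M=A .$$
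Then $u\le t_s\le t_0$ at the start of every stage.

Let $\pi$ be the incumbent. Write $\pi^{I,y}(s)$ for the distribution in which the agents of $I$ play $y$ and the others follow $\pi$. Let $(s,I,y)$ attain
$$\Gamma(\pi)=\max_{s,\ |I|\le k,\ y}\Delta_\pi(s,\pi^{I,y}(s)).$$
Take $f=\Delta_\pi(s,\cdot)$, and let the target $x'$ be $x_s$ with its coordinates in $I$ replaced by $y$. The distributions $q_{t_s}(x')$ and $\pi^{I,y}(s)$ are within total variation distance $kt_0$. When the target is hit, some candidate $\pi'$ therefore satisfies
$$\Delta_\pi(s,\pi'(s))\ge\Gamma(\pi)-2D(kt_0+\gamma)=\Gamma(\pi)-\varepsilon/2 .$$

This candidate agrees with $\pi$ outside $s$, and $d_{\pi'}(s)\ge1/D$. If $\Gamma(\pi)>\varepsilon$, then (5.1) gives $J(\pi')-J(\pi)>\varepsilon/(2D)=6\alpha$. By Lemma 5.1 this cannot happen at the last stage. So the output satisfies $\Gamma(\pi)\le\varepsilon$ with probability at least $1-\delta$.

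Under any $k$-controller for such a $\pi$, the conditional mean of
$$\bar r_{t+1}-J(\pi)+V_\pi(s_{t+1})-V_\pi(s_t)$$
is at most $\Gamma(\pi)\le\varepsilon$. Summing over $t$ shows that $\pi$ is $(k,\varepsilon)$-optimal.

It remains to count samples. With $\iota=\log(kAD/(\varepsilon\delta))$, we have
$$L\le \frac{CD}\varepsilon,\qquad n\le \frac{D\iota}\varepsilon\Big(\frac{CkAD^2}{\varepsilon^2}\Big)^k,\qquad R\le\frac{CkD^2\iota}{\varepsilon^2},\qquad W\le\frac{CD^2}\varepsilon .$$
Since $E\le2LnD$, the bound on $T$ follows. $\square$

### 5.2 Proof of Theorem 4.5

In this proof and the next, set $\alpha=\gamma=\varepsilon/12$. Summing Assumption 4.4 over $t$ shows that Lemma 5.1 applies with $B=6\tau$. Fix any initial state, and put
$$H=1+\lceil\tau\log(e/\alpha)\rceil,\qquad J_H(x)=\mathbb E_x[\bar r_H].$$
Then
$$\sup_x|J_H(x)-J(x)|\le\alpha.\tag{5.2}$$

Here we take $t_0=0$, so there is no parameter noise to trade against the mutation. The next lemma shows that the randomness of the actions does that job at almost every point. Let $\nu$ be the uniform distribution on $\prod_i\mathcal X^i$, and let $c=e^{-\Lambda H}/2$.

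**Lemma 5.2.** *Let $p\ge\max\{2,k\log(2M/c)\}$ and $u=c\alpha/(4p)$. Call $x$ stable if*
$$|K_uJ_H(x')-J_H(x')|\le\alpha\quad\text{for all }x'\in\mathcal B(x).$$
*The unstable points have $\nu$-measure at most $e^{-p}$.*

With this $u$, the number $n$ in (3.2) is a function of $p$. For $p\ge3$ we have
$$L\log n+\log(4L/\delta)\le a\log p,\qquad\text{where } a=CLk\log\frac{M}{c\alpha\delta}.$$
Choose $p=a^2$. Then $a\log p\le p$, so $Ln^Le^{-p}\le\delta/4$. The hypothesis of Lemma 5.2 also holds.

The measure $\nu$ is invariant under mutation, and each new incumbent is one of $n$ mutations of the previous one. By induction, the probability that stage $\ell$ is reached with an incumbent in a given set $\mathcal E$ is at most $n^{\ell-1}\nu(\mathcal E)$. Hence every incumbent is stable, except with probability $Ln^Le^{-p}\le\delta/4$.

At each stage, let the target $x'$ maximize $J$ over $\mathcal B(x)$, and apply Theorem 3.1 with $f=J$ and $t=u$. At the last stage, some candidate $X$ satisfies
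$$J(x')\le K_uJ(x')+3\alpha\le J(X)+4\alpha\le J(x)+9\alpha .$$
The first inequality uses stability and (5.2), the second holds because the target is hit, and the third is Lemma 5.1. So the output $\hat x=x$ is $\varepsilon$-locally optimal. The failure probabilities sum to $\delta$.

Finally, $2M/u=8Mp/(c\alpha)$ and $1/c\le2\varepsilon^{-C\Lambda\tau}$. Substituting into (3.2) gives the bound on $T$. $\square$

### 5.3 Proof of Theorem 4.6

The search finds a local optimum of the smoothed return $K_tJ$. The next lemma transfers this to $J$ at the sampled point, simultaneously for all deviations. Define
$$\zeta=\frac{\alpha}{16r\sqrt{mH}},\qquad \kappa=\frac{Hmr^2}{\zeta^2}\Big(16+r+m\log\frac{3r}{\zeta^2}\Big),\qquad t_0=\frac{\alpha^2}{18H(\kappa+\log(8/\delta))}.$$

**Lemma 5.3.** *For any $x$ and $t\le t_0$, a draw $\hat x\sim q_t(x)$ satisfies, with probability at least $1-\delta/4$,*
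$$\sup_{\|h\|\le r}\big|J_H(\hat x+h)-K_tJ_H(x+h)\big|\le\alpha .$$

Take $u=t_0/L$, so that $t\ge u$ at the start of every stage. Let the target maximize the continuous function $K_tJ$ over $\mathcal B(x)$. At the last stage, Theorem 3.1 and Lemma 5.1 give
$$K_tJ(x+h)\le K_tJ(x)+6\alpha\qquad\text{for all }\|h\|\le r .$$
By Lemma 5.3 and (5.2), $|J(\hat x+h)-K_tJ(x+h)|\le3\alpha$ for all these $h$, including $h=0$. Hence
$$J(\hat x+h)\le J(\hat x)+12\alpha=J(\hat x)+\varepsilon .$$
The value of the incumbent never decreases, so also $J(\hat x)\ge K_{t_0}J(x_0)-3\alpha$. The failure probabilities sum to $\delta$. The quantity $r^2/u$ is bounded by a polynomial in the stated parameters, and by (3.2) so is $\log T$. $\square$

### 5.4 Proof of Theorem 4.7

In all instances the agents receive the same reward, and agents that are not mentioned have no effect.

**Part (a).** Consider the first $n_0$ agents, with actions in $\{0,\dots,A-1\}$. Let $\ell(a)$ be the number of leading zeros of $a$, and let $f_0=\ell/(4n_0)$. Draw $z$ uniformly from the $Z=\binom{n_0}k(A-1)^k$ vectors with exactly $k$ nonzero entries. The reward $f_z$ equals $1$ at $z$ and equals $f_0$ elsewhere.

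We claim that no product policy $\pi$ with $\pi(z)\le\varepsilon$ is $(k,\varepsilon)$-optimal for $f_z$. Let $p_i=\pi^i(0)$.

Suppose first that $p_1\cdots p_{n_0}\ge1/2$. The agents in the support of $z$ obtain at least $1/2$ by playing $z$. Since $J(\pi)\le1/4+\varepsilon$, they gain more than $\varepsilon$.

Otherwise, let $j$ be the first index with $p_1\cdots p_j<1/2$. If agent $i\le j$ switches to action $0$, then $\mathbb E\ell$ increases by
$$(1-p_i)\sum_{l\ge i}\ \prod_{l'\le l,\ l'\ne i}p_{l'}\ \ge\ \tfrac12(1-p_i)\max(j-i,1).$$
We have $\sum_{i\le j}(1-p_i)>1/2$, and
$$\sum_{i\le j}\frac1{\max(j-i,1)}\le2+\log n_0\le\log(1/\varepsilon).$$
So some agent increases $\mathbb Ef_0$ by more than $1/(16n_0\log(1/\varepsilon))\ge2\varepsilon$. Its gain under $f_z$ exceeds $2\varepsilon-\pi(z)\ge\varepsilon$. This proves the claim.

Now run the learner on $f_0$. It tries $z$ with probability at most $T/Z$. Its output has $\pi(z)>\varepsilon$ with probability at most $1/(\varepsilon Z)$. If neither happens, its run on $f_z$ is identical and fails. Hence $(T+1/\varepsilon)/Z\ge1/2$.

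**Part (b).** We may assume that $\varpi=2N/\binom Nk\le1$, since otherwise the bound is trivial. Include each point of $\{0,1\}^N$ in a set $\mathcal C$ independently with probability $\varpi$. Except with probability $2^Ne^{-2N}\le1/4$, every point is within Hamming distance $k$ of $\mathcal C$. In the one-state model with reward $\mathbb 1\{a\in\mathcal C\}$, a correct deterministic output must then lie in $\mathcal C$.

For the setting of Theorem 4.5, let policy $x^i\in\{0,1\}$ play action $x^i$ with probability $3/4$. The state is a list of at most $\lfloor\tau\rfloor$ joint actions. At each step the list is erased with probability $1-e^{-1/\tau}$. Otherwise the current joint action is appended, unless the list is full. The reward is $1$ if the list is full and its coordinatewise majority lies in $\mathcal C$, and it is $0$ otherwise.

Coupling at the first erasure verifies Assumption 4.4. The list is full with stationary probability $w\ge1/e$. By Hoeffding's inequality, the majority of a full list equals $x$ with probability at least $1-Ne^{-\lfloor\tau\rfloor/8}\ge3/4$. Thus $J\ge3w/4$ on $\mathcal C$ and $J\le w/4$ elsewhere. Since $w/2>1/8$, a correct output must again lie in $\mathcal C$.

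In both models, each sample tests one point for membership in $\mathcal C$. Comparison with the run on $\mathcal C=\emptyset$ shows that the output lies in $\mathcal C$ with probability at most $(T+1)\varpi$. Therefore $(T+1)\varpi\ge1/4$.

**Part (c).** Use one state and $k_0$ agents, with actions $\pm1$ and policies $\pi_y(a)=(2+a\sin y)/4$. Both derivative bounds hold. The reward is $\mathbb 1\{\langle a,z\rangle\ge k_0/4\}$, with $z$ uniform on $\{\pm1\}^{k_0}$.

Every ball of radius $r$ contains a point with $\sin x^i=z^i$ for all $i$. At that point, $J\ge1-e^{-k_0/32}>3/4$ by Hoeffding's inequality. So a correct output has $J\ge1/2$.

Each fixed joint action is rewarded with probability at most $e^{-k_0/32}$ over $z$. Compare with the run in which all rewards are zero, and apply Markov's inequality to the return of its output. The success probability is at most $(T+2)e^{-k_0/32}$. $\square$

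## 6 Conclusions

The number of samples a networked team needs in order to rule out joint improvements depends on the size of those improvements and not on the size of the team. For finite ergodic models, we have determined this cost up to a constant factor in the exponent of $1/\varepsilon$. The independence of $N$ persists for arbitrary state spaces and nonlinear policies.

Several quantitative questions remain open. The exponent of $1/\varepsilon$ lies between $k$ and $2k+5$. The bound of Theorem 4.6 is exponential in a polynomial of $1/\varepsilon$, and we do not know whether this is necessary. It would also be valuable to replace $M^k$ in Theorem 4.5 by a power of $\log M$, which would make large local policy classes affordable.

## A Proofs of the Stability and Rounding Lemmas

### A.1 Proof of Lemma 5.2

**Step 1.** We show that $J_H=K_{2c}f$ for some $f$ with values in $[0,1]$.

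For a trajectory $\omega=(s_0,a_0,\dots,s_{H-1},a_{H-1})$, let $\ell^i_y(\omega)=\prod_t\pi^i_y(s_t,a^i_t)$. Under $x$, the trajectory has density $\prod_i\ell^i_{x^i}$ with respect to a measure $\sigma$ that does not depend on $x$. This measure is formed from the transition kernel and counting measure on actions.

Let $\bar\ell^i$ be the average of $\ell^i_y$ over $y\in\mathcal X^i$, and put
$$\tilde\ell^i_y=e^{2c}\big(\ell^i_y-(1-e^{-2c})\bar\ell^i\big).$$
This is nonnegative, because $\ell^i_y\ge e^{-\Lambda H}\bar\ell^i=2c\,\bar\ell^i$. It is also an affine combination of the functions $\ell^i_{y'}$. By multilinearity, $\prod_i\tilde\ell^i_{x^i}$ integrates to $1$. Hence
$$f(x)=\int\bar r(s_{H-1},a_{H-1})\prod_i\tilde\ell^i_{x^i}\,d\sigma\in[0,1].$$
The average of $\tilde\ell^i_y$ over $y\sim q^i_{2c}(x^i)$ is $\ell^i_{x^i}$, and so $K_{2c}f=J_H$.

**Step 2.** Let $\phi=(K_{c+u}-K_c)f$, so that $K_uJ_H-J_H=K_c\phi$. The semigroup $K_t$ is symmetric on $L^2(\nu)$, and Fact B.4 gives $\|\phi\|_{L^p(\nu)}\le pu/(2c)$. By Jensen's inequality and (3.1) with $c$ in place of $u$,
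$$\max_{x'\in\mathcal B(x)}|K_c\phi(x')|^p\le(2M/c)^k\,K_c|\phi|^p(x)\le e^p\,K_c|\phi|^p(x).$$
Integrate against the invariant measure $\nu$ and apply Markov's inequality. The unstable points have measure at most
$$\Big(\frac{epu}{2c\alpha}\Big)^p=(e/8)^p\le e^{-p}.\qquad\square$$

### A.2 Proof of Lemma 5.3

The idea is to encode every deviation $h$ as a change in the law of auxiliary random symbols, at a relative entropy cost that does not depend on $N$.

**Step 1: a finite dictionary.** Fix an agent and omit its index. Let $\mathcal U_1=\{\pm\zeta e_l\}$ be the scaled coordinate vectors. Let $\mathcal U_2$ be a $\zeta^2$-net of the ball of radius $r$, contained in that ball, with at most $(3r/\zeta^2)^m$ points. We treat the two as disjoint sets of symbols.

To the agent's deviation $h$ we assign weights $p_v$ as follows.

- If $\|h\|_1\le\zeta$, put weight $|h_l|/\zeta$ on $\zeta\,\mathrm{sign}(h_l)e_l$ for each $l$.
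- Otherwise, put weight $1$ on a point of $\mathcal U_2$ within $\zeta^2$ of $h$.

With $\bar p=\sum_vp_v\le1$, define $\pi^h_y=(1-\bar p)\pi_y+\sum_vp_v\pi_{y+v}$. We claim that, for every $y$,
$$\big|\log(\pi^h_y/\pi_{y+h})\big|\le8\zeta\|h\|_1\le8\zeta\sqrt m\,\|h\|.\tag{A.1}$$

In the second case, the left side is at most $\zeta^2\le\zeta\|h\|_1$. In the first case, Taylor's theorem gives
$$\big|\pi_{y+v}/\pi_y-1-\langle\nabla\log\pi_y,v\rangle\big|\le2\|v\|^2\qquad\text{for }\|v\|\le1/2 .$$
Since $\sum_vp_vv=h$, the ratios $\pi^h_y/\pi_y$ and $\pi_{y+h}/\pi_y$ differ by at most $4\zeta\|h\|_1$. Both are at least $1/2$, which proves (A.1).

**Step 2: a common reference law.** Define a distribution $Q_0$ on $\mathcal U_1\cup\mathcal U_2\cup\{\star\}$. It gives mass $1/(16m)$ to each element of $\mathcal U_1$, mass $e^{-r}/(4|\mathcal U_2|)$ to each element of $\mathcal U_2$, and the remaining mass to $\star$. Because $\pi_{y+v}\le e^{\|v\|}\pi_y$, we have $\sum_vQ_0(v)\pi_{y+v}\le\pi_y/2$. Therefore
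$$\pi_{y,v}=\pi_{y+v},\qquad\pi_{y,\star}=\frac{\pi_y-\sum_vQ_0(v)\pi_{y+v}}{Q_0(\star)}$$
are policies. The last numerator is at least $\pi_y/2$, and its gradient has norm at most $3\pi_y/2$. So $\|\nabla_y\log\pi_{y,z}\|\le3$ for every symbol $z$.

Let $Q_h=(1-\bar p)Q_0+\sum_vp_v\delta_v$, where $\delta_v$ is the point mass at $v$. This law does not depend on $y$, and $\sum_zQ_h(z)\pi_{y,z}=\pi^h_y$.

In the first case of Step 1, bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q_h\|Q_0)\le\sum_v\frac{p_v^2}{Q_0(v)}=\frac{16m\|h\|^2}{\zeta^2}.$$
In the second case, $\mathrm{KL}(Q_h\|Q_0)\le2+r+m\log(3r/\zeta^2)$, and $m\|h\|^2/\zeta^2>1$.

**Step 3: all agents together.** Now let $h$ be a joint deviation with $\|h\|\le r$. Let $\mathbf Q_h$ draw independent symbols $z^i_l\sim Q^i_{h^i}$ for all agents $i$ and times $l<H$. Relative entropy is additive, so Step 2 gives
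$$\mathrm{KL}(\mathbf Q_h\|\mathbf Q_0)\le\kappa .$$

Let $g(y,z)$ be the mean of $\bar r_H$ when agent $i$ uses $\pi^i_{y^i,z^i_l}$ at time $l$. By Fact B.1, $g(\cdot,z)$ is $\frac32\sqrt H$-Lipschitz. Averaging over $z\sim\mathbf Q_h$ amounts to running the mixed policies of Step 1. So Fact B.1 and (A.1) give, for all $y$,
$$\Big|J_H(y+h)-\int g(y,z)\,d\mathbf Q_h(z)\Big|\le4\zeta r\sqrt{mH}=\alpha/4.\tag{A.2}$$

Put $g_0(z)=g(\hat x,z)-\mathbb E g(\hat x,z)$, and let
$$v_0=9Ht_0/4,\qquad\kappa'=\kappa+\log(8/\delta),\qquad\lambda=\sqrt{2\kappa'/v_0}.$$
By Fact B.2 and Markov's inequality, with probability at least $1-\delta/4$ both integrals $\int e^{\pm\lambda g_0}d\mathbf Q_0$ are at most $(8/\delta)e^{\lambda^2v_0/2}$. On this event, Fact B.3 gives, for all $h$ at once,
$$\Big|\int g_0\,d\mathbf Q_h\Big|\le\frac{\kappa'}\lambda+\frac{\lambda v_0}2=\sqrt{2v_0\kappa'}=\frac\alpha2 .$$
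Applying (A.2) once at $\hat x$ and once in expectation completes the proof. $\square$

## B Technical Background

The inequalities used in the first three facts can be found in Boucheron et al. (2013).

**Fact B.1.** *Consider two product policies, possibly time-dependent. Suppose that the log-ratio of agent $i$'s action probabilities is always at most $b_i$ in absolute value. From the same initial state, their values of $\mathbb E\bar r_H$ differ by at most $\frac12(H\sum_ib_i^2)^{1/2}$.*

Indeed, Hoeffding's lemma bounds the relative entropy of one action of agent $i$ by $b_i^2/2$. The chain rule and Pinsker's inequality then give the claim.

**Fact B.2** (Gaussian concentration). *If $g$ is $b$-Lipschitz and $X\sim\mathcal N(x,tI)$, then $\mathbb Ee^{\lambda(g(X)-\mathbb Eg(X))}\le e^{\lambda^2b^2t/2}$ for all real $\lambda$.*

**Fact B.3** (Donsker–Varadhan). *For probability measures $Q,Q_0$ and bounded $\phi$, we have $\int\phi\,dQ\le\mathrm{KL}(Q\|Q_0)+\log\int e^\phi dQ_0$.*

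**Fact B.4** (Stein, 1970, Chapter III, §2). *Let $(K_t)$ be a symmetric Markov semigroup on a finite probability space, and let $2\le p<\infty$. Its analytic extension $K_z$ is a contraction on $L^p$ for $|\arg z|<\pi/p$.*

This follows by interpolating between $L^\infty$ for real $z>0$ and $L^2$ for $\operatorname{Re}z>0$. The sector contains the open disc of radius $t\sin(\pi/p)\ge2t/p$ around $t$. Cauchy's estimate therefore gives $\|\partial_tK_tf\|_p\le p\|f\|_p/(2t)$, which is the form used above.
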